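# Optimal Pinning of Directed Networks: The Approximation Threshold Is Logarithmic in the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose $m$ pinned nodes so that a directed network of $N$ nodes, with nonnegative weights and prescribed finite gains, synchronizes as fast as possible. Let $g$ be the largest gain, let $\mu^\star>0$ be the optimal smallest eigenvalue of the pinned Laplacian, and let $\Lambda=\min\{1+\log(1+g/\mu^\star),\,2N\}$. We give a deterministic polynomial-time algorithm that pins exactly $m$ nodes and comes within a factor $300\Lambda$ of $\mu^\star$. Coming within a factor $\Lambda/5$ is NP-hard, even on balanced directed networks with unit weights and degrees at most three. For the problem of reaching a prescribed rate with the fewest pins, we reach a $1-\varepsilon$ fraction of the rate with an overhead in pins that is logarithmic in the gain-to-rate ratio for fixed $\varepsilon$.

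## I. Introduction

In an islanded microgrid, a few generators receive the reference voltage and the others learn it from their neighbors, often over one-way links [1], [2]. This is an instance of pinning control. The asymptotic rate at which the errors vanish is the smallest eigenvalue of the pinned Laplacian. Manaffam, Talebi, Jain and Behal [1] formulate the two resulting design problems: where to place a given number of pins, and how few pins give a required rate.

In [3], it is shown that one controller can suffice, and in [4] pinning of directed networks is analyzed through M-matrices. Eigenvalue bounds for a given pinning set appear in [1], [5] for undirected networks and in [6] for directed ones. The bounds of [1] lead to a greedy rule based on degrees and path lengths, for which no approximation ratio is given. In [7], the undirected problem with infinite gain is proved to be NP-hard and not submodular, while paths and rings are solved exactly in [8]. Guarantees are known for related problems:

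- a finite-time error bound [9];
- an eigenvalue constraint on symmetric matrices [10];
- the trace of the inverse [11];
- the spectral radius of an undirected graph, with an enlarged budget [12];
- edge addition in undirected graphs [13].

We know of no published guarantee for the rate of a directed network under an exact budget. There is no Rayleigh quotient in this setting, and the usual convex relaxation can be wrong by a factor nearly linear in the gain (Section V).

In this paper, we determine up to an absolute constant how well the first problem can be solved in polynomial time on directed networks, assuming P $\ne$ NP. With $\Lambda$ as in the abstract, the contributions are *(a)* an algorithm with ratio $300\Lambda$ that respects the budget, *(b)* a proof that ratio $\Lambda/5$ is NP-hard, and *(c)* an algorithm for the second problem that allows a small slack in the rate. In particular, the approximation ratio is bounded independently of size and topology whenever $g/\mu^\star$ is bounded.

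The main tool is an eigenvalue bound in which each gain enters through a logarithm. Its proof uses the path decomposition behind loop-erased random walk [14]. Our rounding step is in the spirit of derandomized volume sampling [15], and a rounding step governed by a similar trace appears for symmetric matrices in [13]. Our treatment of unavoidable pins is inspired by the center-capturing vertices of [16].

Section II sets up the model. Section III proves the eigenvalue bound, the rounding theorem and the hardness result. Section IV gives the algorithms, Section V works out an example, and Section VI concludes.

## II. Preliminaries, Network Model, and Problems

### A. Preliminaries

The node set is $\mathcal N=\{1,\dots,N\}$. Inequalities between vectors or matrices are entrywise, logarithms are natural, and $e_i$ is the $i$th unit vector. For vectors $x,y$ we write $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$. The principal submatrix of $A$ on $C$ is $A[C]$, and $A+a$ means $A+aI$.

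A *Z-matrix* is a real square matrix with nonpositive off-diagonal entries. Its eigenvalue of smallest real part is real and is denoted by $\mu(A)$. We call it an *M-matrix* if $\mu(A)>0$. This is equivalent to having a nonnegative inverse, and also to having positive leading principal minors. We use the following facts freely [17].

- Raising diagonal entries or passing to a principal submatrix does not decrease $\mu$. For an M-matrix, neither operation increases any remaining entry of the inverse.
- The inverse of an M-matrix $A$ has spectral radius $1/\mu(A)$, and $0<(A^{-1})_{ii}\le1/\mu(A)$. If $A$ is irreducible, the inverse is positive.
- For every $u>0$, $\min_i (Au)_i/u_i\le\mu(A)\le\max_i(Au)_i/u_i$.

Put a Z-matrix $A$ in block triangular form with irreducible diagonal blocks, so that $\mu(A)$ is the minimum of $\mu$ over the blocks. For each block attaining the minimum, take positive left and right eigenvectors $\xi,\phi$ with $\xi^T\phi=1$, and extend $(\xi_i\phi_i)_i$ by zeros. Let $\Pi(A)$ be the convex hull of these probability vectors.

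**Lemma 1** ([18], [19])**.** *For a Z-matrix $A$, the map $y\mapsto\mu(A+Y)$ is concave, and $\Pi(A)$ is its set of supergradients at $0$. For $\pi\in\Pi(A)$ and $u>0$,*
$$\sum_i\pi_i\frac{(Au)_i}{u_i}\le\mu(A).\tag{1}$$

*Proof.* On an irreducible block the map is concave [18] and smooth, with gradient $(\xi_i\phi_i)_i$. Taking the minimum over blocks gives the first claim.

Restricting $A$ and $u$ to a block can only increase $(Au)_i$, so it suffices to prove (1) for irreducible $A$. Put $r_i=u_i/\phi_i$ and $F_{ij}=-\xi_iA_{ij}\phi_j$ for $i\ne j$. Then $\sum_{j\ne i}F_{ij}=\sum_{j\ne i}F_{ji}$. The left side of (1) minus $\mu(A)$ equals
$$\sum_{i\ne j}F_{ij}(1-r_j/r_i)\le\sum_{i\ne j}F_{ij}\log(r_i/r_j)=0.\qquad\blacksquare$$

**Lemma 2.** *Let $A$ be a Z-matrix, $B$ an M-matrix, and $K=B^{-1}$.*

*(a) If $h\ge0$ and $Bh\ge0$, then $h\ge h_iKe_i/K_{ii}$ for every $i$.*

*(b) The quantity $(\mu(A)+a)\,[(A+a)^{-1}]_{ii}$ is nondecreasing in $a>-\mu(A)$.*

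*(c) If $y\ge0$, then $[(B+Y)^{-1}]_{ii}\ge K_{ii}\exp(-\sum_jy_jK_{jj})$.*

*Proof.* Let $C=\mathcal N\setminus\{i\}$.

(a) The difference $w$ of the two sides has $w_i=0$ and $B[C]w_C\ge0$. Hence $w\ge0$.

(b) By the Schur complement formula,
$$c(a):=1/[(A+a)^{-1}]_{ii}=A_{ii}+a-p^T(A[C]+a)^{-1}q$$
with $p,q\ge0$. Thus $c$ is concave and positive on $(-\mu(A),\infty)$, so $c(a)/(\mu(A)+a)$ is nonincreasing.

(c) The entry equals $\det(B+Y)[C]/\det(B+Y)$. The numerator is nondecreasing in $y$, and $\partial_j\log\det(B+Y)=[(B+Y)^{-1}]_{jj}\le K_{jj}$. ∎

### B. Network Model

Consider identical systems with identity inner coupling,
$$\dot z_i=f(z_i)+\sum_{j\ne i}a_{ij}(z_j-z_i)-\zeta_ig_i(z_i-s),\qquad \dot s=f(s).$$
Here $a_{ij}\ge0$ is the weight with which node $i$ listens to node $j$. We assume neither symmetry nor connectivity. The gains $g_i>0$ are prescribed, $g=\max_ig_i$, and $\zeta$ is the indicator of the pinning set $\mathcal P$.

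The Laplacian $L$ has off-diagonal entries $-a_{ij}$ and zero row sums. We write
$$G_{\mathcal P}=\operatorname{diag}(\zeta_ig_i),\qquad L_{\mathcal P}=L+G_{\mathcal P}.$$
Then $0\le\mu(L_{\mathcal P})\le g$. The value is positive exactly when $\mathcal P$ meets every strongly connected component that listens to no other component.

### C. Network Stability

Suppose that $(z-z')^T(f(z)-f(z'))\le\rho\|z-z'\|^2$ for all $z,z'$. The error norms $v_i=\|z_i-s\|$ then satisfy $\dot v\le(\rho I-L_{\mathcal P})v$ almost everywhere. By comparison, the errors decay at every rate below $\mu(L_{\mathcal P})-\rho$; see also [4]. In the voltage control model of [1], $f=0$ and $\mu(L_{\mathcal P})$ is exactly the worst-case asymptotic rate.

### D. Problem Formulation

The problems of [1] take the following form.

1. Given $1\le m\le N$, find a set attaining $\mu^\star=\max_{|\mathcal P|=m}\mu(L_{\mathcal P})$.
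2. Given an attainable $\lambda>0$, find a set attaining $m^\star=\min\{|\mathcal P|:\mu(L_{\mathcal P})\ge\lambda\}$.

All data are rational and written in binary. The case $\mu^\star=0$ can be recognized from the strongly connected components, so we assume $\mu^\star>0$. An algorithm for Problem 1 has *ratio* $\alpha$ if its output satisfies $\mu(L_{\mathcal P})\ge\mu^\star/\alpha$.

For $\lambda>0$ and an M-matrix $B$, define
$$\Lambda(\lambda)=\min\{1+\log(1+g/\lambda),\,2N\},\qquad \kappa_i(B)=\frac1{g_i}+(B^{-1})_{ii}.$$
The number $\kappa_i(B)$ will serve as the price, measured in pins, of one unit of gain at node $i$.

## III. Main Results

We first show that an effective pinning set must contain nodes whose marginal benefit $\pi_i$ is large relative to their price. We then show that distributed gains can be converted into whole pins at these prices. Finally, we show that a logarithmic loss cannot be avoided.

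### A. Upper Bounds for Multiple Pinning

**Theorem 1.** *Let $B$ be an M-matrix, $K=B^{-1}$, $\pi\in\Pi(B)$ and $y\ge0$. Put $\beta=\mu(B)$ and $\beta'=\mu(B+Y)$. Then*
$$\beta\log\frac{\beta'}{\beta}\le\sum_i\pi_i\frac{\log(1+y_iK_{ii})}{K_{ii}},\tag{2}$$
$$\frac\beta N\Big(1-\frac\beta{\beta'}\Big)\le\sum_i\frac{\pi_iy_i}{1+y_iK_{ii}}.\tag{3}$$

*Proof.* Both right sides are linear in $\pi$. Passing to an irreducible block that attains $\beta$ preserves its entries $K_{ii}$ and does not decrease $\beta'$. We may therefore assume that $B$ is irreducible and $\pi_i=\xi_i\phi_i$. Write $K'=(B+Y)^{-1}$ and $T_i=\log(1+y_iK_{ii})$.

**Part A (an entrywise bound).** We claim that for all $u,v$,
$$\log\frac{K'_{uv}}{K_{uv}}\ge-\sum_iT_i\,q_i(u,v),\qquad q_i(u,v)=\frac{K_{ui}K_{iv}}{K_{ii}K_{uv}}.\tag{4}$$
Expanding the cofactor in Cramer's rule gives
$$K_{uv}=\sum_\gamma w(\gamma)\frac{\det B[\gamma^c]}{\det B}.$$
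Here $\gamma$ runs over simple paths from $u$ to $v$, the set $\gamma^c$ consists of the nodes off the path, and $w(\gamma)\ge0$ is the product of the numbers $-B_{ij}$ along the path. Empty products and determinants equal one. Dividing by $K_{uv}$ defines a probability distribution on paths, with expectation $\mathbb E$.

Since $w(\gamma)$ does not involve the diagonal,
$$\frac{K'_{uv}}{K_{uv}}=\mathbb E\,e^{-f_\gamma(y)},\qquad f_\gamma(y)=\log\frac{\det(B+Y)}{\det B}-\log\frac{\det(B+Y)[\gamma^c]}{\det B[\gamma^c]}.\tag{5}$$
Let $K''$ be the inverse of $(B+Y)[\gamma^c]$, padded with zeros. Since $0\le K''\le K'$,
$$\partial_if_\gamma=K'_{ii}-K''_{ii}\ge0,\qquad \partial_j\partial_if_\gamma=K''_{ij}K''_{ji}-K'_{ij}K'_{ji}\le0.$$
Consequently $f_\gamma(y)\le\sum_it_i(\gamma)$, where $t_i(\gamma)=f_\gamma(y_ie_i)\in[0,T_i]$.

Apply (5) to the vector $y_ie_i$. The Sherman–Morrison formula gives
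$$\mathbb E(1-e^{-t_i})=q_i(u,v)(1-e^{-T_i}).$$
If $T_i>0$, concavity gives $1-e^{-t}\ge(t/T_i)(1-e^{-T_i})$ on $[0,T_i]$. Hence $\mathbb E\,t_i\le T_iq_i(u,v)$, and this also holds when $T_i=0$. Jensen's inequality in (5) now proves (4).

**Part B (proof of (2)).** The matrix $P_{uv}=\beta K_{uv}\phi_v/\phi_u$ is stochastic and has stationary distribution $\pi$. Take $\psi>0$ with $K'\psi=\psi/\beta'$. Then
$$\frac\beta{\beta'}\,\frac{\psi_u}{\phi_u}=\sum_vP_{uv}\frac{K'_{uv}}{K_{uv}}\frac{\psi_v}{\phi_v}.$$
Take logarithms, apply Jensen's inequality, and average over $u$ with weights $\pi_u$. The terms $\log(\psi/\phi)$ cancel by stationarity. By (4),
$$\log\frac{\beta'}\beta\le\sum_iT_i\sum_{u,v}\pi_uP_{uv}q_i(u,v)=\sum_iT_i\frac{\beta(\xi^TK)_i(K\phi)_i}{K_{ii}}=\sum_i\frac{\pi_iT_i}{\beta K_{ii}}.$$

**Part C (proof of (3)).** We may assume $\beta'>\beta$. Then $W=I-\beta K'$ is an M-matrix with $\mu(W)=1-\beta/\beta'$, and $W^T\xi\ge0$ because $K'\le K$. Put $d=W\phi=K'Y\phi\ge0$.

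Lemma 2(a), applied to $W^T$, gives $\xi_v(W^{-1})_{vu}\le(W^{-1})_{vv}\xi_u$. Therefore
$$\pi_v=\sum_u\xi_v(W^{-1})_{vu}d_u\le\frac{\xi^Td}{\mu(W)}.$$
Summing over $v$ yields $\mu(W)\le N\xi^Td$. Finally,
$$K'e_i\le(B+y_ie_ie_i^T)^{-1}e_i=\frac{Ke_i}{1+y_iK_{ii}},$$
so $\beta\,\xi^Td$ is at most the right side of (3). ∎

**Corollary 1.** *In the setting of Theorem 1, take $Y=G_{\mathcal O}$ for a set $\mathcal O$. Then*
$$\sum_{i\in\mathcal O}\frac{\pi_i}{\kappa_i(B)}\ge\max\left\{\frac{\beta\log(\beta'/\beta)}{1+\log(1+g/\beta)},\ \frac\beta N\Big(1-\frac\beta{\beta'}\Big)\right\}.$$

*Proof.* Put $t=g_iK_{ii}\le g/\beta$. Then
$$\kappa_i(B)\frac{\log(1+t)}{K_{ii}}=\Big(1+\frac1t\Big)\log(1+t)\le1+\log(1+g/\beta).$$
Now apply (2) and (3). ∎

### B. From Distributed Gains to Pinned Nodes

**Theorem 2.** *Let $A$ be a Z-matrix and let $0\le x_i\le g_i$ for all $i$. If $A+X$ is an M-matrix, one can find in polynomial time a set $\mathcal T\subseteq\operatorname{supp}x$ such that $A+G_{\mathcal T}$ is an M-matrix and*
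$$|\mathcal T|\le\sum_ix_i\,\kappa_i(A+X).$$

*Proof.* We process the nodes of $\operatorname{supp}x$ one at a time. Each is either pinned, by setting $x_i=g_i$, or released, by setting $x_i=0$. Let $\mathcal T$ be the set pinned so far, $\mathcal U$ the unprocessed set, and $K$ the current inverse of $A+X$. It suffices to keep $A+X$ an M-matrix without increasing
$$\Psi=|\mathcal T|+\sum_{j\in\mathcal U}x_j(1/g_j+K_{jj}).$$

Take $i\in\mathcal U$. If $x_iK_{ii}\ge1$, pin it. Its term pays for the new pin, and the other terms do not increase.

Otherwise put $\Delta=g_i-x_i$. Pinning and releasing give, respectively, the inverses
$$K^+=K-\frac{\Delta\,Ke_ie_i^TK}{1+\Delta K_{ii}},\qquad K^-=K+\frac{x_i\,Ke_ie_i^TK}{1-x_iK_{ii}}.$$
Both choices leave an M-matrix, the second because $K^-\ge0$. Let
$$p=\frac{x_i(1+\Delta K_{ii})}{g_i},\qquad\text{so that}\qquad 1-p=\frac{\Delta(1-x_iK_{ii})}{g_i}\ge0.$$
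Then $pK^++(1-p)K^-=K$ and $p\le x_i(1/g_i+K_{ii})$. The two resulting values of $\Psi$ thus satisfy $p\Psi^++(1-p)\Psi^-\le\Psi$. Choose the smaller one. ∎

### C. Limits of Approximation

A network is *balanced* if the in-degree and out-degree agree at every node. The next reduction starts, as in [7], from vertex cover in cubic graphs. Directed chains then amplify the gap.

**Theorem 3.** *Assume $\mathrm P\ne\mathrm{NP}$. Consider Problem 1 on strongly connected balanced networks with unit weights, in-degrees at most three, a common gain $g$, and $1/2\le\mu^\star\le1$. There are absolute constants $c,\eta>0$ such that no polynomial-time algorithm achieves any of the following ratios, even if it may pin $(1+\eta)m$ nodes:*

*(a) $\Lambda(\mu^\star)/5$, when $g=4^{\ell+1}$ for any one fixed integer $\ell\ge4$;*

*(b) $c\log N$ for all large $N$, when $1\le g\le N$;*

*(c) $N^{1-\varepsilon}$ for a fixed $\varepsilon>0$, when $g$ is unrestricted.*

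*Proof.* For some $\eta>0$, it is NP-hard to approximate minimum vertex cover in connected cubic graphs within $1+\eta$ [20]. Take such a graph on $n$ vertices. For each ordered pair $(u,v)$ of adjacent vertices, create a chain
$$u\to c_\ell\to\cdots\to c_1\to v$$
with $\ell$ new nodes, where $i\to j$ means $a_{ij}=1$. The network has the stated structure and $N=n(1+3\ell)$. Set $g=4^{\ell+1}$.

**Part A (a cover is fast).** Pin a vertex cover $\mathcal P$. Put $\phi=1$ on $\mathcal P$ and $\phi=\frac43\,2^\ell$ on the other original vertices. On a chain ending at $v$, put $\phi_{c_t}=2^t\phi_v$. There are three cases.

- At a chain node, $(L_{\mathcal P}\phi)_i=\phi_i/2$.
- An unpinned original vertex has only pinned neighbors in the cubic graph, so $(L_{\mathcal P}\phi)_i=4\cdot2^\ell-3\cdot2^\ell\ge\phi_i/2$.
- At a pinned vertex, $(L_{\mathcal P}\phi)_i\ge3+g-4^{\ell+1}\ge\phi_i/2$.

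Hence $\mu(L_{\mathcal P})\ge1/2$. If $m$ is the minimum size of a cover, then also $\mu^\star\le1$, because any $m$ pins leave a chain node unpinned.

**Part B (a fast set gives a cover).** Each edge $\{u,v\}$ yields a directed cycle $C$ formed by $u$, $v$ and their two chains. The vector with $\phi_u=\phi_v=1$ and $\phi_{c_t}=3^{t/\ell}$ satisfies $L[C]\phi\le(1-3^{-1/\ell})\phi$. A pinning set that misses $C$ therefore has rate at most $(\log3)/\ell$.

So any set with a larger rate meets all these cycles. Moving each pinned chain node to an end of its chain produces a vertex cover of no greater size.

**Part C (the gap).** By trying every $m\le n$, an algorithm with ratio below $\ell/(2\log3)$ would approximate vertex cover within $1+\eta$. For $\ell\ge4$ and $\mu^\star\ge1/2$,
$$\frac{\Lambda(\mu^\star)}5\le\frac{1+\log(9\cdot4^\ell)}5\le0.44\,\ell<\frac\ell{2\log3}.$$
This proves (a). For (b), take $\ell=\lfloor\log_4n\rfloor-1$. For (c), take $\ell=n^b$ with a large fixed integer $b$. The gain has $O(\ell)$ bits, so the reduction remains polynomial. ∎

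## IV. Approximation Algorithms for Pinning

### A. Algorithm to Extend a Pinning Set

Both algorithms use a procedure $\mathrm{Extend}(A,\mathcal I,\theta,k)$. Its inputs are a Z-matrix $A$ with $\mu(A)\ge0$, a set $\mathcal I$ of candidate nodes, a rate $\theta>0$, and an integer $k\ge0$. Call $x$ *admissible* if it is supported on $\mathcal I$ and $0\le x_i\le g_i$.

1. Set $x=0$.
2. Repeat $k$ times: maximize $\mu(A+X+Y)$ to within $\theta/(4k)$, subject to
$$y\ge0,\qquad x+y\text{ admissible},\qquad\sum_iy_i\,\kappa_i(A+X+\theta)\le\tfrac13,\tag{6}$$
and replace $x$ by $x+y$.
3. If $\mu(A+X)\le2\theta$, report failure. Otherwise apply Theorem 2 to $A-\theta$ and $x$, and return $\mathcal T$.

Step 2 maximizes a concave function over an explicit polytope. The function is 1-Lipschitz in the maximum norm and can be evaluated by bisection, using principal minors. The ellipsoid method therefore applies [21].

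To control bit lengths, we solve to accuracy $\theta/(8k)$ and round $y$ down to multiples of $\theta/(8k)$. This preserves feasibility and keeps $x$ on a fixed grid. The running time is polynomial in $k$ and the input size.

**Proposition 1.** *Any returned set satisfies $\mathcal T\subseteq\mathcal I$, $|\mathcal T|\le k$ and $\mu(A+G_{\mathcal T})>\theta$. The procedure does not fail if the following condition holds.*

*(H) For every admissible $x$ with $\mu(A+X)\le3\theta$ and every $\pi\in\Pi(A+X)$, some $i\in\mathcal I$ satisfies $x_i<g_i$ and $k\pi_i\ge10\,\theta\,\kappa_i(A+X+\theta)$.*

*Proof.* Prices do not increase as $x$ grows, so the final vector satisfies $\sum_ix_i\kappa_i(A+X+\theta)\le k/3$. If $\mu(A+X)>2\theta$, Lemma 2(b) gives
$$\kappa_i(A+X-\theta)\le3\kappa_i(A+X+\theta).$$
Theorem 2 now proves the first claim.

Assume (H). If $k=0$, it forces $\mu(A)>3\theta$, and we are done. Otherwise consider one round, write $\kappa_i=\kappa_i(A+X+\theta)$, and let $y$ be an exact maximizer. Suppose that $\mu(A+X+Y)\le3\theta$.

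By Lemma 1 and first-order optimality, $y$ maximizes the linear function $\pi^Ty$ over (6) for some $\pi\in\Pi(A+X+Y)$. Apply (H) at $x+y$ and use Lemma 2(c). This gives $i\in\mathcal I$ with $x_i+y_i<g_i$ and
$$\pi_i\ge\nu\kappa_i,\qquad\nu=10e^{-1/3}\theta/k.$$

The last constraint in (6) is tight, since otherwise we could increase $y_i$. Every $j$ with $y_j>0$ has $\pi_j\ge\nu\kappa_j$, since otherwise we could move budget from $j$ to $i$. By concavity,
$$\mu(A+X+Y)-\mu(A+X)\ge\pi^Ty\ge\nu/3>2.3\,\theta/k.$$

Allowing for the solver's error, each round either ends above $2\theta$ or gains more than $2\theta/k$. The eigenvalue starts nonnegative and never decreases, so it exceeds $2\theta$ after $k$ rounds. ∎

### B. Algorithm to Pin $m$ Nodes

A nearly isolated cluster needs a whole pin even when the target rate is greatly reduced. To respect the budget, we first pin such clusters and then apply Extend.

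A *trial* with value $\lambda$ proceeds as follows.

1. Choose a rational $\theta$ with $\lambda/(250\Lambda(\lambda))\le\theta\le\lambda/(240\Lambda(\lambda))$. Define
$$r_i(A)=\frac{\kappa_i(A+\theta)}{\kappa_i(A+\lambda)}.$$
2. Start with $\mathcal R=\emptyset$. Make either of these moves for as long as one is possible:
   - add a node $i\notin\mathcal R$ with $r_i(L_{\mathcal R})>10$;
   - remove a node $j\in\mathcal R$ with $r_j(L_{\mathcal R\setminus\{j\}})<9$.
3. If $|\mathcal R|>m$, report failure. Otherwise run $\mathrm{Extend}(L_{\mathcal R},\mathcal N\setminus\mathcal R,\theta,m-|\mathcal R|)$.
4. If Extend returns $\mathcal T$, output $\mathcal R\cup\mathcal T$, padded arbitrarily to $m$ nodes. Otherwise report failure.

The algorithm runs trials with $\lambda=g,\ 0.9g,\ 0.9^2g,\dots$ and stops at the first success.

**Theorem 4.** *For every network of Section II-B and every $m$ with $\mu^\star>0$, this deterministic algorithm runs in polynomial time and returns a set $\mathcal P$ of exactly $m$ nodes with*
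$$\mu(L_{\mathcal P})\ge\frac{\mu^\star}{300\min\{1+\log(1+g/\mu^\star),\,2N\}}.$$

*Proof.* **Part A (step 2 terminates).** Let
$$\Phi(\mathcal R)=\log\frac{\det(L_{\mathcal R}+\lambda)}{\det(L_{\mathcal R}+\theta)}=\int_\theta^\lambda\operatorname{tr}(L_{\mathcal R}+a)^{-1}\,da.$$
Then $0\le\Phi\le N\log(\lambda/\theta)$. The matrix determinant lemma gives $\Phi(\mathcal R\cup\{i\})=\Phi(\mathcal R)-\log r_i(L_{\mathcal R})$ for $i\notin\mathcal R$. Every move therefore lowers $\Phi(\mathcal R)+|\mathcal R|\log9.5$ by more than $1/20$, so there are at most $20N\log(\lambda/\theta)$ moves.

Parts B to D show that a trial succeeds whenever $\lambda\le\mu^\star$. Fix an optimal set $\mathcal O$, and let $\mathcal R$ be the result of step 2.

**Part B (matching $\mathcal R$ into $\mathcal O$).** For $j\in\mathcal R$, put
$$h^j=g_j(L_{\mathcal R}+\theta)^{-1}e_j\ge0.$$
Since $(L_{\mathcal R}+\theta)\mathbf 1\ge G_{\mathcal R}\mathbf 1$, we have $\sum_{j\in\mathcal R}h^j\le\mathbf 1$. We claim that for each $j\in\mathcal R$ there is a node $o_j\in\mathcal O$ with
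$$h^j_{o_j}>2/3.\tag{7}$$
These nodes are then distinct, and in particular $|\mathcal R|\le m$.

Write $D=L_{\mathcal R\setminus\{j\}}$ and $K=(D+\theta)^{-1}$. The inequality $r_j(D)\ge9$ implies
$$g_jK_{jj}\ge8,\qquad K_{jj}\ge9\,[(D+\lambda)^{-1}]_{jj}.\tag{8}$$
Let $C=\{v:K_{vj}>\frac34K_{jj}\}$. Since $h^j=g_jKe_j/(1+g_jK_{jj})$, we have $h^j>\frac34\cdot\frac89=\frac23$ on $C$. It remains to show that $\mathcal O$ meets $C$.

Suppose it does not. Then $\mu(D[C])\ge\mu(L[C])=\mu(L_{\mathcal O}[C])\ge\lambda$. The vector $w=Ke_j-\frac34K_{jj}\mathbf 1$ satisfies $(D+\theta)w\le e_j$ and is nonpositive outside $C$. Hence $(D[C]+\theta)w_C\le e_j$. Using Lemma 2(b) for the middle inequality,
$$\tfrac14K_{jj}\le[(D[C]+\theta)^{-1}]_{jj}\le2\,[(D[C]+\lambda)^{-1}]_{jj}\le2\,[(D+\lambda)^{-1}]_{jj}.$$
This contradicts (8) and proves (7).

**Part C (the matched pins contribute little).** To verify (H), take an admissible $x$ such that $A=L_{\mathcal R}+X$ has $\mu(A)\le3\theta$, and take $\pi\in\Pi(A)$. Now let $K=(A+\theta)^{-1}$, and for $\tau>0$ put
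$$u=\tau\mathbf 1+\sum_{j\in\mathcal R}\frac{Ke_{o_j}}{K_{o_jo_j}}.$$
We have $(A+\theta)h^j\ge0$. Lemma 2(a) and (7) therefore bound the $j$th summand by $\frac32h^j$, so $u\le(\tau+\frac32)\mathbf 1$. Also $(A+\theta)u\ge\sum_je_{o_j}/K_{o_jo_j}$. Apply (1) and let $\tau\to0$ to obtain
$$\sum_{j\in\mathcal R}\frac{\pi_{o_j}}{\kappa_{o_j}(A+\theta)}\le\sum_{j\in\mathcal R}\frac{\pi_{o_j}}{K_{o_jo_j}}\le\tfrac32\,\mu(A+\theta)\le6\theta.\tag{9}$$

**Part D (the other pins contribute enough).** Let $\mathcal O'=\{i\in\mathcal O\setminus\mathcal R:x_i<g_i\}$. The diagonal of $A+G_{\mathcal O'}$ dominates that of $L_{\mathcal O}$, so $\mu(A+G_{\mathcal O'})\ge\lambda$.

Apply Corollary 1 to $B=A+\lambda$ and $\mathcal O'$. Here $\lambda\le\beta\le1.05\lambda$ and $\beta'\ge2\lambda$. Thus $\beta\log(\beta'/\beta)\ge2\lambda/3$ and $\beta(1-\beta/\beta')\ge\lambda/3$, which gives
$$\sum_{i\in\mathcal O'}\frac{\pi_i}{\kappa_i(A+\lambda)}\ge\frac{2\lambda}{3\Lambda(\lambda)}\ge160\,\theta.\tag{10}$$

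Next, the identity
$$\log r_i(A)=\int_0^{g_i}\!\!\int_\theta^\lambda\big[(A+te_ie_i^T+a)^{-2}\big]_{ii}\,da\,dt$$
shows that $r_i(A)$ does not increase when the diagonal of $A$ is raised. Hence $r_i(A)\le r_i(L_{\mathcal R})\le10$ for $i\notin\mathcal R$, and (10) yields
$$\sum_{i\in\mathcal O'}\frac{\pi_i}{\kappa_i(A+\theta)}\ge16\,\theta.$$
Delete the nodes $o_j$ from this sum. At most $m-|\mathcal R|$ terms remain, and by (9) they total at least $10\theta$. This proves (H) with $k=m-|\mathcal R|$. By Proposition 1, the trial succeeds.

**Part E (the search).** The first success has $\lambda\ge0.9\mu^\star$ and returns a set of rate above $\theta$. Since $\mu^\star\le g$, we have $\Lambda(0.9\mu^\star)\le1.07\Lambda(\mu^\star)$. Therefore
$$\theta\ge\frac{0.9\,\mu^\star}{250\cdot1.07\,\Lambda(\mu^\star)}\ge\frac{\mu^\star}{300\,\Lambda(\mu^\star)}.$$
There are $O(1+\log(g/\mu^\star))$ trials. This is polynomial in the input size, because $1/\mu^\star\le\|L_{\mathcal O}^{-1}\|_\infty$. ∎

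**Remark 1.** A failed trial proves that $\mu^\star<\lambda$. The algorithm thus also provides an upper bound valid for all placements of $m$ pins.

**Corollary 2.** *Assume $\mathrm P\ne\mathrm{NP}$. On strongly connected balanced directed networks with unit weights and a common gain $1\le g\le N$, the best polynomial-time ratio for Problem 1 is $\Theta(\log N)$.*

*Proof.* The symmetric part of $L$ is the Laplacian of a connected graph whose edges have weight at least $1/2$. For nonempty $\mathcal P$, the Cauchy–Schwarz inequality along a path to a pin gives $v_i^2\le2N\,v^TL_{\mathcal P}v$ for every $v$ and $i$. Hence $\mu^\star\ge1/(2N^2)$ and $\Lambda(\mu^\star)=O(\log N)$. Combine Theorems 3(b) and 4. ∎

### C. Algorithm to Approach a Desired Rate

Let $\lambda>0$ be attainable and let $0<\varepsilon<1$.

1. Set $\mathcal P=\emptyset$ and $\delta=\lambda$.
2. While $\delta>\varepsilon\lambda$:
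   - run $\mathrm{Extend}(L_{\mathcal P}-(\lambda-\delta),\,\mathcal N\setminus\mathcal P,\,\delta/8,\,k)$ for $k=0,1,2,\dots$ until it succeeds;
   - add the returned set to $\mathcal P$ and replace $\delta$ by $7\delta/8$.

**Theorem 5.** *For every network of Section II-B, this algorithm runs in time polynomial in the input size and $\log(1/\varepsilon)$. It returns a set with $\mu(L_{\mathcal P})\ge(1-\varepsilon)\lambda$ and*
$$|\mathcal P|\le6\,\Big\lceil8\log\frac1\varepsilon\Big\rceil\Big(1+\log\Big(1+\frac{8g}{\varepsilon\lambda}\Big)\Big)\,m^\star.$$

*Proof.* Proposition 1 preserves the invariant $\mu(L_{\mathcal P})\ge\lambda-\delta$. There are at most $\lceil8\log(1/\varepsilon)\rceil$ passes through the loop.

In one pass, put $A=L_{\mathcal P}-(\lambda-\delta)$, $\theta=\delta/8$ and $M=1+\log(1+8g/(\varepsilon\lambda))$. Take $x$ and $\pi$ as in (H). Let $\mathcal O$ be optimal for Problem 2, and let $\mathcal O'=\{i\in\mathcal O\setminus\mathcal P:x_i<g_i\}$.

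Apply Corollary 1 to $B=A+X+\theta$ and $\mathcal O'$. Here $\theta\le\beta\le4\theta$ and $\beta'\ge9\theta$, so $\beta\log(\beta'/\beta)\ge2\theta$. Thus
$$\sum_{i\in\mathcal O'}\frac{\pi_i}{\kappa_i(B)}\ge\frac{2\theta}M.$$
The sum has at most $m^\star$ terms, so (H) holds with $k=\lceil5Mm^\star\rceil\le6Mm^\star$. Each pass adds at most this many pins. ∎

## V. Case Study: A Microgrid with One-Way Communication

Consider $N$ generators on a directed ring with unit weights, of which $1\le m<N$ are pinned with gain $g$. For every placement, the rate is the root $\mu\in(0,1)$ of
$$(1-\mu)^{N-m}(1+g-\mu)^m=1.$$
For fixed $g$ and $m/N\to0$, this gives $\mu\sim(m/N)\log(1+g)$. The benefit of a stronger controller is logarithmic in this regime.

The usual convex relaxation allows the total gain $mg$ to be spread over all nodes, and its value is $mg/N$. It therefore overestimates the optimum by a factor tending to $g/\log(1+g)$.

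Theorem 1 captures the logarithm. For $B=L+\beta$ with $\beta>0$, we have $\pi_i=1/N$ and $K_{ii}\ge1/(1+\beta)$, so
$$\beta\log\Big(1+\frac\mu\beta\Big)\le\frac mN(1+\beta)\log\Big(1+\frac g{1+\beta}\Big).$$
Table I evaluates these formulas.

**Table I.** Directed ring with $N=100$, $m=2$ and $g=100$.

| Exact rate | Bound (2) with $\beta=1/4$ | Convex relaxation |
|---|---|---|
| 0.090 | 0.138 | 2 |

## VI. Conclusions

For directed networks with nonnegative weights and prescribed finite gains, the best placement of $m$ pins can be approximated in polynomial time within $O(\min\{1+\log(1+g/\mu^\star),N\})$. Unless P = NP, the logarithmic dependence cannot be improved in the worst case, and $N$ cannot be replaced by $N^{1-\varepsilon}$. The same eigenvalue bound and rounding theorem give a guarantee for approaching a prescribed rate with few pins.

The constants have not been optimized, and the results concern the asymptotic rate rather than the size of transients. The algorithms apply to undirected networks, but the hardness proof needs one-way links. We do not know whether the overhead in Theorem 5 is optimal.

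## References

[1] S. Manaffam, M. K. Talebi, A. K. Jain, and A. Behal, "Synchronization in networks of identical systems via pinning: Application to distributed secondary control of microgrids," arXiv:1603.08844, 2016.

[2] A. Bidram, A. Davoudi, F. L. Lewis, and J. M. Guerrero, "Distributed cooperative secondary control of microgrids using feedback linearization," *IEEE Trans. Power Syst.*, vol. 28, 2013.

[3] T. Chen, X. Liu, and W. Lu, "Pinning complex networks by a single controller," *IEEE Trans. Circuits Syst. I*, vol. 54, 2007.

[4] Q. Song, F. Liu, J. Cao, and W. Yu, "Pinning-controllability analysis of complex networks: An M-matrix approach," *IEEE Trans. Circuits Syst. I*, vol. 59, 2012.

[5] M. Pirani and S. Sundaram, "On the smallest eigenvalue of grounded Laplacian matrices," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[6] W. Xia and M. Cao, "Analysis and applications of spectral properties of grounded Laplacian matrices for directed networks," *Automatica*, vol. 80, 2017.

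[7] X. Zhou, R. Wang, W. Li, and Z. Zhang, "Maximizing the smallest eigenvalue of grounded Laplacian matrix," arXiv:2110.12576.

[8] S. Patterson, N. McGlohon, and K. Dyagilev, "Optimal k-leader selection for coherence and convergence rate in one-dimensional networks," arXiv:1604.07094.

[9] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran, "Minimizing convergence error in multi-agent systems via leader selection: A supermodular optimization approach," arXiv:1306.4949.

[10] A. Clark, Q. Hou, L. Bushnell, and R. Poovendran, "Maximizing the smallest eigenvalue of a symmetric matrix: A submodular optimization approach," arXiv:1709.02212.

[11] M. Fornace and M. Lindsey, "Column and row subset selection using nuclear scores: Algorithms and theory for Nyström approximation, CUR decomposition, and graph Laplacian reduction," arXiv:2407.01698.

[12] S. Saha, A. Adiga, B. A. Prakash, and A. K. S. Vullikanti, "Approximation algorithms for reducing the spectral radius to control epidemic spread," in *Proc. SIAM Int. Conf. Data Mining*, 2015.

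[13] "Edge augmentation to improve algebraic connectivity," arXiv:2612.09517, 2026.

[14] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge Univ. Press, 2010.

[15] A. Deshpande and L. Rademacher, "Efficient volume sampling for row/column subset selection," in *Proc. IEEE FOCS*, 2010.

[16] R. Panigrahy and S. Vishwanathan, "An $O(\log^* n)$ approximation algorithm for the asymmetric $p$-center problem," *J. Algorithms*, vol. 27, 1998.

[17] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[18] J. E. Cohen, "Convexity of the dominant eigenvalue of an essentially nonnegative matrix," *Proc. Amer. Math. Soc.*, vol. 81, 1981.

[19] M. D. Donsker and S. R. S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle," *Proc. Natl. Acad. Sci. USA*, vol. 72, 1975.

[20] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, 2000.

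[21] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
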